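# Limits of Exact Semidefinite Reformulation under Connected Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected uncertainty sets let the shape of an ellipsoid respond to earlier realizations. For a single linear constraint over such sets, Nohadani and Sharma gave a conservative reformulation with exponentially many conic constraints. We show that no number of constraints can remove the conservatism in general. Consider all models with $m$ uncertain coefficients per period in which at most $k$ realizations feed into the covariance. All of them have an exact semidefinite reformulation, of whatever finite size, if and only if $k(m-1)\le 1$. The counterexamples are explicit, have at most 16 periods, and use some singular covariances. In a larger fixed dimension, counterexamples exist for every choice of positive update weights and radii. When dimension and horizon are unrestricted, two updates of a positive definite covariance produce every compact convex semialgebraic set as a projected face, and computing the worst case is $\exists\mathbb R$-complete.

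## 1. Introduction

Robust optimization (RO) owes much of its reach to reformulation. A constraint that must hold for infinitely many realizations is replaced by finitely many linear, second-order cone, or semidefinite constraints. For a linear constraint, duality achieves this without loss whenever the uncertainty set has a strictly feasible description of that type (Ben-Tal et al. 2009).

In multiperiod problems, a large deviation today often signals greater volatility tomorrow. A standard model of this effect updates the covariance with the latest deviation $\xi_t=d_t-\mu_t$ of the uncertain coefficients from their center:

$$\Sigma_{t+1}=a_t\Sigma_t+f_t\,\xi_t\xi_t^\top+C_t. \tag{1}$$

This is a scalar case of the recursion of Engle and Kroner (1995). If $\xi_t$ ranges over an ellipsoid shaped by $\Sigma_t$, then each period's set is convex given the past, but the set of paths need not be. This work asks when an exact reformulation still exists.

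### 1.1. Background on Exact Reformulations

Nohadani and Sharma (2022) introduce connected uncertainty sets and reformulate a linear constraint exactly when the past moves the center of an ellipsoid or the right-hand side of a polyhedron. For the matrix dependence (1), their Theorem 2 is conservative and enumerates $2^{T(T-1)/2}$ sign patterns over $T$ periods. They attribute the difficulty to the quadratic term in (1). Quadratic structure need not prevent exactness, however. For instance, a conic quadratic constraint under one ellipsoid has an exact semidefinite counterpart (Hildebrand 2011).

In real algebraic geometry, Scheiderer (2018) proves that some convex semialgebraic sets have no semidefinite representation of any size. Later examples include separable quantum states (Fawzi 2021) and copositive cones (Bodirsky et al. 2022, Nishijima 2026).

### 1.2. Positioning

Our lower bounds build most directly on Scheiderer (2018) and Fawzi (2021). We use their obstruction for cones of nonnegative polynomials, as well as Scheiderer's idea of shrinking a polynomial to a small scale. A connected model contains no such cone in any evident way: the constraint is linear, and the decision maker chooses one vector per period. We recover the cone as a limit of constraint slacks, using the semicontinuity of positive semidefinite rank (Fawzi et al. 2015). A sparse polynomial of Ahmadi et al. (2023) lets us reach the smallest possible dimensions.

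The resulting bounds need no complexity assumption. They also say something that NP-hardness cannot, because hardness leaves room for exact reformulations of exponential size. We are not aware of an earlier result of this kind for connected uncertainty.

### 1.3. Example

Let the first deviation $u=(u_0,u_1)$ lie in the unit disc, and let the next two periods have covariance $uu^\top+4e_0e_0^\top$. Take the decisions $x_1=\lambda\delta^{-2}e_0$ and $x_{2},x_3=e_0\pm e_1/\delta$. If the adversary picks $u=(\sqrt{1-\delta^2s^2},\,\delta s)$ and then continues optimally, its payoff minus $\lambda\delta^{-2}$ tends to

$$-\tfrac{\lambda}{2}s^2+\sqrt{4+(1+s)^2}+\sqrt{4+(1-s)^2}\qquad(\delta\to0).$$

For $\lambda=8\sqrt5/25$, this function peaks at $s=0$, and its first nonconstant Taylor term has degree six. The slack of a linear constraint can therefore imitate a sextic polynomial. Nonnegative sextics in one variable have a semidefinite description, whereas those in two variables do not. A second variable can be supplied by another coordinate or by another update, which explains the threshold below.

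### 1.4. Contributions

- We determine the pairs $(m,k)$ for which an exact semidefinite reformulation always exists. They are those with $k(m-1)\le1$ (Theorem 1).
- We show that no choice of positive weights $a_t,f_t$ and radii avoids the obstruction. For each choice, it occurs in a fixed dimension and horizon with $C_t=I$ and $\Sigma_1$ of rank four (Theorem 2).
- We prove that models with two updates and positive definite covariances, in unrestricted dimension and horizon, generate all compact convex semialgebraic sets. Their worst-case problem is $\exists\mathbb R$-complete (Theorem 3).

**Notation.** The Euclidean unit ball is $\mathbb B$, the $e_i$ are coordinate vectors, and $\langle P,Q\rangle=\operatorname{tr}(PQ)$. The letters $c$ and $K$, without subscripts, denote positive constants that may change between lines.

## 2. Exact Reformulation under Matrix Dependence

### 2.1. Model

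A *model* of dimension $m$ and horizon $T$ consists of radii $r_t>0$, weights $a_t,f_t\ge0$, and $m\times m$ matrices $\Sigma_1,C_t\succeq0$. A *path* is a sequence $\xi=(\xi_1,\dots,\xi_T)$ with $\xi_t\in r_t\Sigma_t^{1/2}\mathbb B$, where $\Sigma_t$ follows (1). The paths form a compact set $\mathcal U$. An *update* is a period $t<T$ with $f_t>0$.

Fixed centers only shift the right-hand side by a linear function of the decisions, so we set them to zero. The robust feasible set is

$$\mathcal F=\{(x,B): V(x)\le B\},\qquad V(x)=\max_{\xi\in\mathcal U}\sum_{t=1}^T x_t^\top\xi_t. \tag{RC}$$

We identify $(x,B)$ with its slack $\ell(\xi)=B-x^\top\xi$. Thus $\mathcal F$ is the cone of affine functions that are nonnegative on $\mathcal U$.

Given the past, the largest value of $y^\top\xi_t$ is $r_t\sqrt{y^\top\Sigma_ty}$. We call a maximizer *greedy for $y$*.

**Definition 1.** A set has a *semidefinite representation of size $N$* if it is the linear image of a set $\{w: M(w)\succeq0\}$, where $w$ ranges over a finite-dimensional affine space and $M$ is an affine map into the symmetric $N\times N$ matrices. An *exact reformulation* of a model is a semidefinite representation of $\mathcal F$.

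This covers all finite systems of linear, second-order cone, and semidefinite constraints, with auxiliary variables and arbitrary real coefficients. Binary auxiliary variables add nothing, because the convex hull of finitely many representable sets is representable (Netzer and Sinn 2009).

**Theorem 1.** *Let $m\ge1$ and $k\ge0$. Every model of dimension $m$ with at most $k$ updates has an exact reformulation if and only if $k(m-1)\le1$. If $k(m-1)\ge2$, there is a counterexample with rational data and $T\le16$.*

Section 2.2 proves existence, and Sections 2.3–2.5 give the counterexamples.

### 2.2. Models with an Exact Reformulation

**Proposition 1.** *An exact reformulation exists if $k(m-1)\le1$. For $T=2$ and any $m$, there is one of size $3m+3$.*

*Proof:* Without updates, the covariances are constant and $V(x)=\sum_t r_t\|\Sigma_t^{1/2}x_t\|$. For $m=1$, taking every $|\xi_t|$ as large as possible also maximizes all later variances, and the signs are free. Hence $V$ is a weighted $\ell_1$-norm.

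The remaining cases use the following fact. For symmetric $A_0,A_1,A_2$, we have $A_0+u_1A_1+u_2A_2\succeq0$ on the unit disc if and only if

$$\begin{pmatrix}A_0+A_1&A_2+Z\\A_2-Z&A_0-A_1\end{pmatrix}\succeq0\quad\text{for some } Z=-Z^\top. \tag{2}$$

Indeed, parametrizing the circle turns the condition into nonnegativity of the form $y^\top[\alpha^2(A_0+A_1)+2\alpha\beta A_2+\beta^2(A_0-A_1)]y$. A nonnegative form that is quadratic in $y$ and quadratic in two further variables is a sum of squares (Choi et al. 1980), and (2) lists its possible Gram matrices.

Let $m=2$, with one update at period $\tau$. Then $\Sigma_t=D_t+g_t\xi_\tau\xi_\tau^\top$ for constants $D_t\succeq0$ and $g_t\ge0$, where $g_t=0$ for $t\le\tau$. Put $L=r_\tau D_\tau^{1/2}$. The robust constraint holds if and only if there are $c_t\ge\|D_t^{1/2}x_t\|$ with

$$x_\tau^\top Lu+\sum_{t\ne\tau}r_t\big\|(c_t,\ \sqrt{g_t}\,x_t^\top Lu)\big\|\le B\qquad\forall\,\|u\|\le1.$$

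The norm $\|(\alpha,\beta)\|$ is the largest eigenvalue of $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&-\alpha\end{smallmatrix}\right)$. As in Nie et al. (2008), a sum of such norms is the largest eigenvalue of the Kronecker sum of these matrices. The display is therefore a matrix inequality on the disc, with $A_0,A_1,A_2$ linear in $x$, $B$ and the $c_t$, and (2) applies.

For $T=2$, introduce $c_2\ge\|(a_1\Sigma_1+C_1)^{1/2}x_2\|$. Write the second-period worst case as a maximum over the disc, and maximize over $\xi_1$ first. The constraint becomes

$$r_1\big\|\Sigma_1^{1/2}(x_1+r_2\sqrt{f_1}\,u_1x_2)\big\|\le B-r_2u_2c_2\qquad\forall\,\|u\|\le1.$$

Both this norm inequality and the bound on $c_2$ are matrix inequalities of order $m+1$. Applying (2) to the former gives size $3m+3$. ∎

### 2.3. An Obstruction That Survives Limits

The *psd rank* of a nonnegative matrix is the least $N$ such that its entries can be written as $\langle P_i,Q_j\rangle$ with $N\times N$ matrices $P_i,Q_j\succeq0$. It is unchanged by positive column scalings and is subadditive when matrices are stacked. Moreover, a limit of matrices of psd rank at most $N$ has psd rank at most $N$ (Fawzi et al. 2015, Theorem 2.12).

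A *slack matrix* of a model is a finite matrix $[\ell_i(\xi^j)]$ with $\ell_i\in\mathcal F$ and $\xi^j\in\mathcal U$. The next lemma is the factorization argument of Gouveia et al. (2013).

**Lemma 1.** *If $\mathcal F'\subseteq\mathcal F$ has a semidefinite representation of size $N$, then every slack matrix with all $\ell_i\in\mathcal F'$ has psd rank at most $N+1$.*

*Proof:* Restrict $w$ to the affine hull of the feasible set, and restrict $M(w)$ to the range of its value at a relative interior point. The matrix inequality is then strictly feasible. For a fixed path $\xi$, the slack $\ell(\xi)$ is an affine function of $w$ that is nonnegative on the feasible set. By conic duality it equals $\langle M(w),Q_\xi\rangle+q_\xi$ with $Q_\xi\succeq0$ and $q_\xi\ge0$. The factors are $\operatorname{diag}(M(w),1)$ and $\operatorname{diag}(Q_\xi,q_\xi)$. ∎

We compare slack matrices with evaluation matrices of two families of polynomials:

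- $\mathcal D_1$ consists of the polynomials $p_1(z_1)+p_2(z_2)-qz_1z_2$ that are positive on $\mathbb R^2$, where $\deg p_1=\deg p_2=6$ and $q\ge0$.
- $\mathcal D_2$ consists of the positive definite quartic forms on $\mathbb R^4$.

**Lemma 2.** *The finite matrices $[p_i(z^j)]$ with $p_i\in\mathcal D_1$ and $z^j\in\mathbb R^2$ have unbounded psd rank. So do those with $p_i\in\mathcal D_2$ and unit vectors $z^j\in\mathbb R^4$.*

*Proof:* Let $\mathcal A$ be a finite set of monomials in $n$ variables that contains all divisors of its members. Let $\mathcal P$ be the cone of nonnegative polynomials in its span, and suppose that some member of $\mathcal P$ is not a sum of squares. Fawzi (2021, Theorem 3), extending Scheiderer (2018), proves that the closed convex hull of $\{(\mu(z))_{\mu\in\mathcal A}:z\in\mathbb R^n\}$ then has no semidefinite representation. This hull is an affine slice of the dual cone $\mathcal P^*$, so $\mathcal P^*$ has none either.

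Let $\mathcal D\subseteq\mathcal P$ be dense, and suppose that its evaluation matrices have psd rank at most $N$. Choose dense sequences $(p_i)$ in $\mathcal D$ and $(z^j)$ in $\mathbb R^n$. Choose $\omega_j>0$ with $\sum_j\omega_jp(z^j)<\infty$ for all $p\in\mathcal P$.

For each $l$, write $p_i(z^j)=\langle P_i,Q_j\rangle$ for $i,j\le l$. After a change of basis, $\Pi=\sum_{j\le l}\omega_jQ_j$ is an orthogonal projector, and we may replace $P_i$ by $\Pi P_i\Pi$. Then

$$Q_j\preceq I/\omega_j,\qquad \operatorname{tr}P_i=\sum_{j\le l}\omega_jp_i(z^j).$$

Each factor is thus bounded independently of $l$, and a diagonal subsequence gives factors that work for all $i,j$. Consider the cone

$$\mathcal P'=\{p\in\operatorname{span}\mathcal A:\ \exists P\succeq0\ \text{ with } p(z^j)=\langle P,Q_j\rangle\ \forall j\}.$$

It is representable, because the equations define a linear subspace. It lies in $\mathcal P$ and contains every $p_i$, so its dual is $\mathcal P^*$. Duals of representable cones are representable (Gouveia and Netzer 2011), a contradiction. Hence every dense $\mathcal D$ gives unbounded psd rank.

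For $\mathcal D_1$, take $\mathcal A=\{z_1^j,z_2^j:0\le j\le6\}\cup\{z_1z_2\}$. Ahmadi et al. (2023, Theorem 3.2) show that

$$17z_1^6-20z_1^4+7z_1^2+18z_1+18z_2^4-19z_2^2-19z_2+21-20z_1z_2$$

is nonnegative and not a sum of squares. The union of $\mathcal D_1$ and its image under $z_2\mapsto-z_2$ is dense in $\mathcal P$. An evaluation matrix of this union is a stack of two evaluation matrices of $\mathcal D_1$, which proves the first claim.

For $\mathcal D_2$, take all monomials of degree at most four in three variables. By Hilbert's theorem, $\mathcal P$ contains a polynomial that is not a sum of squares. Homogenizing and passing to unit vectors only rescales columns. ∎

### 2.4. Sextic Polynomials from Square Roots

Let $\psi_\nu(s)=\sqrt{\nu+(1+s)^2}$. Let $\mathcal G$ be the convex cone of functions on $\mathbb R^2$ generated by the affine functions and by

$$s_1^2,\qquad s_2^2,\qquad -s_1s_2,\qquad -\psi_\nu(\pm s_i)\quad(\nu=3,4,5;\ i=1,2). \tag{3}$$

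**Lemma 3.** *For each $p\in\mathcal D_1$ and all small $\eta>0$, there is $g^\eta\in\mathcal G$ that is nonnegative on all of $\mathbb R^2$, with $g^\eta(\eta z)\to p(z)$ for every $z$ as $\eta\to0$.*

*Proof:* We first work in one variable. Put $G_0(s)=2\sqrt5\,(1+\tfrac2{25}s^2)-\psi_4(s)-\psi_4(-s)$ and $h=5+\tfrac35s^2+\tfrac8{125}s^4$. Direct expansion gives

$$\begin{aligned}
20\,(1+\tfrac2{25}s^2)^2&=10+2s^2+2h,\\
(\psi_4(s)+\psi_4(-s))^2&=10+2s^2+2\sqrt{25+6s^2+s^4},\\
h^2-(25+6s^2+s^4)&=\tfrac{48}{625}s^6+\tfrac{64}{15625}s^8.
\end{aligned}$$

So $G_0$ is positive for $s\neq0$ and vanishes to order exactly six at $0$. It also grows quadratically, and hence $G_0\ge c\min(s^2,s^6)$.

Let $\mathcal L$ be the span of $1,s,s^2$ and the six functions $\psi_\nu(\pm s)$. We have

$$\psi_\nu'''(0)=\frac{-3\nu}{(\nu+1)^{5/2}},\qquad
\psi_\nu^{(4)}(0)=\frac{3\nu(4-\nu)}{(\nu+1)^{7/2}},\qquad
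\psi_\nu^{(5)}(0)=\frac{15\nu(3\nu-4)}{(\nu+1)^{9/2}}.$$

The ratio of the fifth to the third derivative is $-25/16$ for $\nu=3$ and $-8/5$ for $\nu=4$. Also $\psi_3^{(4)}(0)\neq0$. Taking odd and even parts, we find $\chi_0,\dots,\chi_5\in\mathcal L$ with $\chi_j(s)=s^j+O(s^6)$ near $0$.

The fourth derivatives for $\nu=3$ and $\nu=5$ have opposite signs. Hence there are $\lambda_3,\lambda_5>0$ and a quadratic polynomial $Q$ such that

$$G_1(s)=Q(s)-\sum_{\nu\in\{3,5\}}\lambda_\nu\big(\psi_\nu(s)+\psi_\nu(-s)\big)$$

is $O(s^6)$ near $0$. Thus $|G_1|\le K\min(s^2,s^6)$. For small $\theta>0$, a positive multiple $G$ of $G_0+\theta G_1$ satisfies

$$G(s)=s^6+O(|s|^7),\qquad G(s)\ge c\min(s^2,s^6).$$

Its coefficients on $s^2$ and on all six functions $-\psi_\nu(\pm s)$ are strictly positive.

Now write $p=\sum_{i=1}^2\sum_{j=0}^6p_{ij}z_i^j-qz_1z_2$, where $p_{16},p_{26}>0$, and define

$$g^\eta(s)=\eta^{-6}\sum_{i=1}^2\Big[p_{i6}G(s_i)+\sum_{j=0}^5p_{ij}\eta^{6-j}\chi_j(s_i)\Big]-q\eta^{-2}s_1s_2.$$

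The strictly positive coefficients of $G$ ensure $g^\eta\in\mathcal G$ for small $\eta$. For $\|\eta z\|\le1$,

$$|g^\eta(\eta z)-p(z)|\le K(\|\eta z\|+\eta)\|z\|^6,$$

which gives the convergence. Since $p(z)\ge c\|z\|^6$, it also gives a radius $\sigma>0$ such that $g^\eta(s)\ge0$ for $\|s\|\le\sigma$ and all small $\eta$.

For $\|s\|\ge\sigma$, we have $\sum_ip_{i6}G(s_i)\ge c\|s\|^2$. The other terms of $\eta^6g^\eta$ are at most $K\eta\|s\|^2$ in absolute value there. So $g^\eta\ge0$ everywhere once $\eta$ is small. ∎

### 2.5. The Two Counterexamples

Number the coordinates from $0$, put $E=e_0e_0^\top$, and let all radii equal one.

**Model A** has $m=3$. With $u=\xi_1$, its covariances are:

| Period | 1 | 2–5 | 6–9 | 10–13 | 14–16 |
|---|---|---|---|---|---|
| $\Sigma_t$ | $I$ | $uu^\top+3E$ | $uu^\top+4E$ | $uu^\top+5E$ | $uu^\top+5I$ |

**Model B** has $m=2$. With $u=\xi_1$ and $v=\xi_8$, its covariances are as follows, where $\nu$ runs through $3,3,4,4,5,5$ in each block:

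| Period | 1 | 2–7 | 8 | 9–14 | 15 |
|---|---|---|---|---|---|
| $\Sigma_t$ | $I$ | $uu^\top+\nu E$ | $\frac16(uu^\top+5E)+e_1e_1^\top$ | $vv^\top+\nu E$ | $vv^\top+5I$ |

Both follow (1). The updates are period 1 of Model A and periods 1 and 8 of Model B, each with $a_t=0$, $f_t=1$, and $C_t=3E$. All other periods have $f_t=0$ and $a_t=1$, except that $a_7=1/6$ in Model B. The remaining $C_t\succeq0$ are read from the tables.

**Proposition 2.** *The slack matrices of Model A have unbounded psd rank, and so do those of Model B.*

*Proof:* For small $\delta>0$, we specify a linear map $s^\delta$ from paths to $\mathbb R^2$. For each $s\in\mathbb R^2$ and all small $\delta$, we also specify a *test path* $\xi^\delta(s)$ that is mapped to $s$. Call a function $g$ *attainable* if there are affine functions $\ell^\delta$ with

$$\ell^\delta(\xi)\ge g(s^\delta(\xi))\quad\forall\xi\in\mathcal U,\qquad\lim_{\delta\to0}\ell^\delta(\xi^\delta(s))=g(s)\quad\forall s\in\mathbb R^2.$$

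The attainable functions form a convex cone that contains the affine functions.

Suppose that the generators (3) are attainable, and fix finitely many $p_i\in\mathcal D_1$ and $z^j\in\mathbb R^2$. The functions $g_i^\eta$ of Lemma 3 are attainable and nonnegative, so their affine functions $\ell_i^{\eta,\delta}$ lie in $\mathcal F$. Moreover,

$$p_i(z^j)=\lim_{\eta\to0}\ \lim_{\delta\to0}\ \ell_i^{\eta,\delta}\big(\xi^\delta(\eta z^j)\big).$$

A bound on the psd rank of slack matrices would pass through both limits and contradict Lemma 2. It remains to attain (3).

*Model A.* Let $s^\delta=(u_1,u_2)/\delta$. The test path starts at $u=(\sqrt{1-\delta^2\|s\|^2},\,\delta s)$. In the four periods with covariance $uu^\top+\nu E$, it is greedy for the four vectors $y=e_0\pm e_i/\delta$, $i=1,2$. In the last three periods, it is greedy for $e_1$, $e_2$, and $e_1+e_2$.

In a period of the first kind, every path satisfies

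$$y^\top\xi_t\le\sqrt{\nu+(u_0\pm s_i)^2}\le\psi_\nu(\pm s_i)+1-u_0. \tag{4}$$

On the test path, the first inequality is tight and $u_0\to1$. So $1-u_0-y^\top\xi_t$ attains $-\psi_\nu(\pm s_i)$.

In a period of the second kind, put $\kappa=\sqrt5\,\|y\|$. From $y^\top\xi_t\le\sqrt{\kappa^2+(y^\top u)^2}$ we get

$$2\kappa(\kappa-y^\top\xi_t)\ge-(y^\top u)^2. \tag{5}$$

In addition, $2(1-u_0)\ge u_1^2+u_2^2$. On the test path, these inequalities are tight up to $O(\delta^4)$. Dividing by $\delta^2$ attains $-s_1^2$, $-s_2^2$, $-(s_1+s_2)^2$, and $s_1^2+s_2^2$. Their sums include $s_1^2$, $s_2^2$, and $-2s_1s_2$.

*Model B.* Let $s^\delta=(u_1/\delta^2,\ v_1/\delta)$. The test path has $u=(\sqrt{1-\delta^4s_1^2},\,\delta^2s_1)$ and $v_1=\delta s_2$, and $v_0$ is the positive root of $v^\top\Sigma_8^{-1}v=1$. For each $\nu$, it is greedy for $e_0\pm e_1/\delta^2$ in the first block and for $e_0\pm e_1/\delta$ in the second. In period 15, it is greedy for $e_1$.

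On every path, $u_0,v_0\le1$, $u_1^2\le2(1-u_0)$, and $\Sigma_8\succeq\frac56I$. Also

$$\Sigma_8=I+\tfrac16u_1(e_0e_1^\top+e_1e_0^\top)+O(1-u_0).$$

Inverting gives, uniformly over paths,

$$v^\top\Sigma_8^{-1}v=v_0^2+v_1^2-\tfrac13u_1v_0v_1+O(1-u_0). \tag{6}$$

On the test path, $1-u_0=O(\delta^4)$, and therefore $1-v_0=O(\delta^2)$. The argument of (4), applied to $u$ and to $v$, attains all functions $-\psi_\nu(\pm s_i)$.

Rearranging (6) yields

$$2(1-v_0)-v_1^2+\tfrac13u_1v_1=(1-v^\top\Sigma_8^{-1}v)+(1-v_0+\tfrac16u_1v_1)^2+O(1-u_0).$$

The first two terms on the right are nonnegative. So for a large constant $K$, every path satisfies

$$\Phi:=2(1-v_0)+K(1-u_0)\ \ge\ \delta^2s_2^2-\tfrac13\delta^3s_1s_2.$$

As in (5), period 15 gives $\Psi:=2\sqrt5\,(\sqrt5-e_1^\top\xi_{15})\ge-\delta^2s_2^2$. Both inequalities are tight up to $O(\delta^4)$ on the test path. Consequently,

$$R=2\delta^{-4}(1-u_0),\qquad 3\delta^{-3}(\Phi+\Psi),\qquad\frac{\delta^{-2}\Phi+\delta R}{1-\delta}$$

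attain $s_1^2$, $-s_1s_2$, and $s_2^2$, respectively. The last case uses $s_1^2-\frac13s_1s_2+s_2^2\ge0$. ∎

*Proof of Theorem 1:* Proposition 1 covers $k(m-1)\le1$. Otherwise, either $m=2$ and $k\ge2$, or $m\ge3$ and $k\ge1$. Use Model B in the first case, and Model A padded with zero coordinates in the second. Proposition 2 and Lemma 1 exclude an exact reformulation. ∎

In Model B, the two variables arise in different periods, and their product enters through the tilt that $u$ gives to the ellipse of $v$. The obstruction is thus caused by the connection across time.

## 3. Prescribed Update Weights

Models A and B switch the feedback on and off. In applications, the weights come from a fitted time series and are often constant. The next theorem shows that no choice of positive weights restores exactness.

**Theorem 2.** *There are absolute constants $m_0,T_0$ with the following property. Let $a_t>0$, $r_t>0$, and $f_t\ge0$ be arbitrary, with $f_1>0$. Then the model of dimension $m_0$ and horizon $T_0$ in which $C_t=I$ and $\Sigma_1$ is an orthogonal projector of rank four has slack matrices of unbounded psd rank. In particular, it has no exact reformulation.*

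The proof is given in the companion at the end of the paper. It uses decisions of rapidly decreasing magnitude, so that later updates become negligible while the slack converges to an arbitrary positive definite quartic form.

The counterexamples so far have some singular covariances. Nearby models, including those with positive definite data, still admit no bound on size.

**Corollary 1.** *Fix Model A, Model B, or a model of Theorem 2, and fix $N$. There is $\varepsilon>0$ such that, for every model of the same dimension and horizon with data within $\varepsilon$ of the fixed data, no set $\mathcal F'$ satisfying*

$$\{(x,B):(1+\varepsilon)V(x)\le B\}\subseteq\mathcal F'\subseteq\mathcal F$$

*has a semidefinite representation of size $N$.*

*Proof:* Take a slack matrix $[B_i-(x^i)^\top\xi^j]$ of the fixed model with psd rank above $N+1$. In the perturbed model, keep the $x^i$ and the points of $\mathbb B$ that generate each $\xi^j$. Replace $B_i$ by $\max\{B_i,(1+\varepsilon)V(x^i)\}$, so that each row comes from $\mathcal F'$. The paths and $V$ depend continuously on the data, so the new matrix tends to the old one as $\varepsilon\to0$. For small $\varepsilon$, its psd rank exceeds $N+1$, and Lemma 1 applies. ∎

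The reformulation of Nohadani and Sharma has a size that depends only on $m$ and $T$. By Corollary 1, no scheme with this property is exact on all models with $m=2$ and $T=15$, even if all weights are positive and all matrices are positive definite.

## 4. Universality with Two Updates

One may hope that another family of cones could replace the semidefinite cone. The next theorem shows how expressive such a family would have to be. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial systems over the reals.

**Theorem 3.** *Consider the models, of any dimension and horizon, with $\Sigma_1\succ0$, $a_t=r_t=1$, $f_1=f_2=1$, and $f_t=0$ for $t\ge3$.*

*(a) Every nonempty compact convex semialgebraic set is a coordinate projection of a face of $\operatorname{conv}\mathcal U$ for such a model.*

*(b) Given rational data for such a model and rational $(x,B)$, deciding whether $V(x)\ge B$ is $\exists\mathbb R$-complete.*

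The proof is in the companion. Strict concavity of the square root forces the first two deviations to satisfy equations like the bar-length equations of a planar linkage. This follows the spirit of the universality theorems for linkages (Kapovich and Millson 2002).

The set $\operatorname{conv}\mathcal U$ is an affine slice of the dual of $\mathcal F$. Consider any class of convex sets that is closed under dual cones, affine slices, and linear images. If it contains all these cones $\mathcal F$, then by part (a) it contains every compact convex semialgebraic set. Applying this to a compact example of Scheiderer (2018) gives a single model with positive definite covariances and no exact reformulation. Part (b) shows that the worst-case problem is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

## 5. Conclusion

Connected centers lead to an exact second-order cone constraint, whereas connected covariances can defeat every finite semidefinite reformulation. In terms of the dimension and the number of updates, the boundary is $k(m-1)\le1$. Beyond it, a safe semidefinite scheme that covers all models must be conservative on some of them.

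Two questions remain open. Exactness always holds for $T=2$ and can fail for $T=15$, and we do not determine the shortest horizon at which it fails. In dimensions two and three with positive definite data, we prove that the required size is unbounded, but we do not exhibit a single model without a reformulation.

## References

Abrahamsen M, Adamaszek A, Miltzow T (2018) The art gallery problem is ∃ℝ-complete. *Proc. STOC*. arXiv:1704.06969.

Ahmadi AA, Dibek C, Hall G (2023) Sums of separable and quadratic polynomials. *Math. Oper. Res.* 48. arXiv:2105.04766.

Ben-Tal A, El Ghaoui L, Nemirovski A (2009) *Robust Optimization* (Princeton University Press).

Bochnak J, Coste M, Roy M-F (1998) *Real Algebraic Geometry* (Springer).

Bodirsky M, Kummer M, Thom A (2022) Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

Choi M-D, Lam T-Y, Reznick B (1980) Real zeros of positive semidefinite forms I. *Math. Z.* 171.

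Engle RF, Kroner KF (1995) Multivariate simultaneous generalized ARCH. *Econometric Theory* 11.

Fawzi H (2021) The set of separable states has no finite semidefinite representation except in dimension 3×2. *Comm. Math. Phys.* 386. arXiv:1905.02575.

Fawzi H, Gouveia J, Parrilo PA, Robinson RZ, Thomas RR (2015) Positive semidefinite rank. *Math. Program.* 153. arXiv:1407.4095.

Gouveia J, Netzer T (2011) Positive polynomials and projections of spectrahedra. *SIAM J. Optim.* 21.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38.

Hildebrand R (2011) An LMI description for the cone of Lorentz-positive maps II. *Linear Multilinear Algebra* 59.

Kapovich M, Millson JJ (2002) Universality theorems for configuration spaces of planar linkages. *Topology* 41.

Netzer T, Sinn R (2009) A note on the convex hull of finitely many projections of spectrahedra. arXiv:0908.3386.

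Nie J, Parrilo PA, Sturmfels B (2008) Semidefinite representation of the k-ellipse. *Algorithms in Algebraic Geometry* (Springer).

Nishijima M (2026) Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725.

Nohadani O, Sharma K (2022) Optimization under connected uncertainty. *INFORMS J. Optim.* 4. arXiv:2202.10602.

Scheiderer C (2018) Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2. arXiv:1612.07048.

Theorem numbers refer to the arXiv version where one is listed.

## Electronic Companion

### EC.1. Proof of Theorem 2

*Directions.* On $\mathbb R^4$, the form $\|u\|^4$ is a multiple of the spherical average of $(\zeta^\top u)^4$. It is therefore a finite positive combination of such powers, and rotating this identity makes any prescribed unit vector occur in it. Averaging several rotations gives $J$ unit vectors $\zeta$ such that the powers $(\zeta^\top u)^4$ span the quartic forms and combine to $\|u\|^4$ with strictly positive coefficients. Applying the Laplacian gives the same two properties for the squares $(\zeta^\top u)^2$, the quadratic forms, and $\|u\|^2$.

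Let $T=T_0=2J+1$ and $m_0=2J+4$. Identify the range of $\Sigma_1$ with $\mathbb R^4$, and let $e_2,\dots,e_T$ be an orthonormal basis of its orthogonal complement. Call periods $2,\dots,J+1$ *early* and periods $J+2,\dots,T$ *late*. In each block, let $\zeta_t$ run through the $J$ vectors. For small $\eta>0$, put

$$\eta_t=\eta^{T+1-t},\qquad y_t=e_t+\eta_t\zeta_t.$$

Constants below do not depend on $\eta$ or on the path.

*Effect of later updates.* Write $\xi_1=r_1u$. For $t\ge2$,

$$\Sigma_t=\alpha_t\Sigma_1+\beta_tI+\gamma_tuu^\top+\sum_{1<s<t}g_{st}\xi_s\xi_s^\top,$$

with constants $\alpha_t,\beta_t,\gamma_t>0$ and $g_{st}\ge0$. Define

$$\sigma_t=r_t\sqrt{y_t^\top\Sigma_ty_t},\qquad \Delta_t=\sigma_t-y_t^\top\xi_t\ge0,\qquad
\varphi_t(u)=r_t\sqrt{\beta_t+\eta_t^2\big(\alpha_t+\beta_t+\gamma_t(\zeta_t^\top u)^2\big)}.$$

Then $0\le\sigma_t-\varphi_t(u)\le K\sum_{1<s<t}(y_t^\top\xi_s)^2$.

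The greedy choice for $y_s$ is $\xi_s^*=r_s^2\Sigma_sy_s/\sigma_s$. Let $b,b^*\in\mathbb B$ generate $\xi_s,\xi_s^*$. Since $\Delta_s=\sigma_s(1-b^\top b^*)\ge\frac12\sigma_s\|b-b^*\|^2$, we have $\|\xi_s-\xi_s^*\|^2\le K\Delta_s$. For $1<s<t$, expanding $y_t^\top\Sigma_sy_s$ now gives

$$|y_t^\top\xi_s|\le K\Big(\eta_s\eta_t+\sum_{1<l<s}|y_t^\top\xi_l|+\sqrt{\Delta_s}\Big).$$

By induction on $s$, and because $\eta_s\le\eta\,\eta_t$,

$$0\le\sigma_t-\varphi_t(u)\le K\Big(\eta^2\eta_t^4+\sum_{1<l<t}\Delta_l\Big).$$

Suppose that positive weights $w_2,\dots,w_T$ satisfy

$$w_t\eta_t^4=O(1),\qquad w_{t+1}/w_t\to0\qquad(\eta\to0). \tag{7}$$

Substitute $y_t^\top\xi_t=\sigma_t-\Delta_t$ and use the preceding bound. In the weighted sum, $\Delta_l$ has coefficient $-w_l+K\sum_{t>l}w_t$, which is negative for small $\eta$. Hence every path satisfies

$$\sum_tw_ty_t^\top\xi_t\le\sum_tw_t\varphi_t(u)+O(\eta^2). \tag{8}$$

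On the path that is greedy for every $y_t$, the left side is at least $\sum_tw_t\varphi_t(u)$.

*Choice of weights.* Taylor expansion gives

$$\varphi_t(u)=\varphi_t(0)+A_t\eta_t^2(\zeta_t^\top u)^2-A_t'\eta_t^4(\zeta_t^\top u)^4+O(\eta_t^6),$$

where $A_t$ and $A_t'$ do not depend on $u$ and have positive limits as $\eta\to0$.

Let $p\in\mathcal D_2$. For large $\lambda$, we can write $p(u)+\lambda\|u\|^4=\sum_{t\text{ late}}c_t(\zeta_t^\top u)^4$ with $c_t>0$. Give the late periods the weights $w_t=c_t/(A_t'\eta_t^4)$. Their quadratic terms sum to a form $q(u)$ with coefficients $O(\eta^{-2J})$.

Put $\Omega=\eta^{-2J-1}$. For small $\eta$, we can write $\Omega\|u\|^2-q(u)=\sum_{t\text{ early}}\omega_t(\zeta_t^\top u)^2$ with $c\,\Omega\le\omega_t\le K\Omega$. Give the early periods the weights $w_t=\omega_t/(A_t\eta_t^2)$. These satisfy $w_t\eta_t^4=O(\eta)$.

The ratio $w_{t+1}/w_t$ has order $\eta^2$ in the early block, $\eta^3$ between the blocks, and $\eta^4$ in the late block. Thus (7) holds. For a suitable number $B^\eta$,

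$$\sum_tw_t\varphi_t(u)=B^\eta-p(u)+O(\eta)\qquad\text{uniformly for }\|u\|=1.$$

Each $\varphi_t$ is nondecreasing along rays, so the left side attains its maximum over the ball on the sphere. Since $p$ is positive definite, (8) shows that $\ell^\eta=B^\eta-\sum_tw_ty_t^\top\xi_t$ lies in $\mathcal F$ for small $\eta$.

On the greedy path from a unit vector $u$, the slack $\ell^\eta$ tends to $p(u)$. This path does not depend on $p$. Every evaluation matrix of $\mathcal D_2$ at unit vectors is therefore a limit of slack matrices, and Lemmas 2 and 1 complete the proof. ∎

### EC.2. Proof of Theorem 3

A *circle system* in unknown vectors $s,v$ is a finite list of equations

$$(y_i^\top s)^2+(z_i^\top v)^2=b_i.$$

We require that $(y_i,z_i)\ne0$ and $b_i\ge0$, that $\beta:=\sum_ib_i>0$, and that the $y_i$ and the $z_i$ span their respective spaces.

**Lemma 4.** *For every circle system, there are a model as in Theorem 3 and a pair $(x,B)\in\mathcal F$ such that a coordinate projection maps the paths with $x^\top\xi=B$ onto the solution set. For a rational system, the model and the pair are rational and computable in polynomial time.*

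*Proof:* Append coordinates $s_*$ to $s$ and $v_*$ to $v$, together with the equation $s_*^2+v_*^2=4\beta$. Keep the original value of $\beta$. For the enlarged system, put $Y=\beta^{-1}\sum_iy_iy_i^\top$ and $Z=\beta^{-1}\sum_iz_iz_i^\top$. Its solutions satisfy $s^\top Ys+v^\top Zv=5$. By choosing $s_*^2\in[0,\beta]$, we can extend every original solution to one with

$$s^\top Ys=1,\qquad v^\top Zv=4. \tag{9}$$

Let $\Sigma_1=\operatorname{diag}(Y^{-1},\frac14Z^{-1})$, $D=\operatorname{diag}(Y^{-1},4Z^{-1})$, and $C_1=D-\Sigma_1$. Write $|\xi_t|^2=\xi_t^\top\operatorname{diag}(Y,Z)\,\xi_t$.

In coordinates where $Y$ and $Z$ are identity matrices, $\xi_1=(p,q)$ satisfies $\|p\|^2+4\|q\|^2\le1$. Since $\xi_1\xi_1^\top\preceq2\operatorname{diag}(pp^\top,qq^\top)$,

$$\Sigma_2=D+\xi_1\xi_1^\top\preceq\operatorname{diag}\big(3I,\ (4+2\|q\|^2)I\big).$$

Hence $|\xi_1|^2+|\xi_2|^2\le5-\|q\|^2$. The value $5$ is reached exactly by the pairs $\xi_1=(s,0)$, $\xi_2=(0,v)$ that satisfy (9), and all these pairs are feasible.

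Assign two periods $t\ge3$ to each equation $i$, with $w_t=(y_i,\pm z_i)$ and $\bar b_t=b_i$. Choose $\kappa_t\in[t,t+1]$ so that

$$\tau_t=\sqrt{w_t^\top(D+\kappa_tI)w_t+\bar b_t}$$

is rational. For rational input, bisection finds such a $\tau_t$ in polynomial time, and $\kappa_t$ is then rational. The $\kappa_t$ are nondecreasing, so nonnegative multiples $C_t$ of $I$, for $t\ge2$, give

$$\Sigma_t=D+\kappa_tI+\xi_1\xi_1^\top+\xi_2\xi_2^\top\qquad(t\ge3).$$

With $\sigma_t=\sqrt{w_t^\top\Sigma_tw_t}$, we have

$$\sigma_t^2-\tau_t^2=(w_t^\top\xi_1)^2+(w_t^\top\xi_2)^2-\bar b_t.$$

When we sum over $t$, the cross terms of the two signs cancel, and the total is $2\beta(|\xi_1|^2+|\xi_2|^2-5)$.

Set $x_1=x_2=0$, $x_t=2\tau_tw_t$ for $t\ge3$, and $B=2\sum_t\tau_t^2$. Then

$$x^\top\xi\le\sum_t2\tau_t\sigma_t=B-2\beta\big(5-|\xi_1|^2-|\xi_2|^2\big)-\sum_t(\sigma_t-\tau_t)^2\le B.$$

Greedy choices make the first inequality tight. The second is tight exactly when $\xi_1=(s,0)$ and $\xi_2=(0,v)$ for a solution of the enlarged system satisfying (9). ∎

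*Proof of Theorem 3:* Consider a system whose variables $s_j$ lie in intervals $[c_j-\rho_j,c_j+\rho_j]$ and whose equations have the form $\ell\ell'=\gamma$, with $\ell,\ell'$ affine and $\gamma\ge0$. Linear equations are the case $\ell'=1$, $\gamma=0$.

Using a new coordinate $v_j$, express each interval as $(s_j-c_j)^2+v_j^2=\rho_j^2$. Using a new coordinate $v'$, express each equation by the pair

$$(\ell+\ell')^2+v'^2=b+4\gamma,\qquad(\ell-\ell')^2+v'^2=b,$$

where $b$ bounds $(\ell-\ell')^2$ on the box. Homogenize the affine forms with a coordinate $s_0$, and add $s_0^2=1$. The result is a circle system that is invariant under $s\mapsto-s$. Its solutions with $s_0=1$ project onto those of the given system.

*(b)* Deciding the solvability of equations $\alpha=1$, $\alpha+\alpha'=\alpha''$, and $\alpha\alpha'=1$ with variables in $[1/2,2]$ is $\exists\mathbb R$-complete (Abrahamsen et al. 2018, Theorem 7). Such a system has the form above, and Lemma 4 gives $V(x)\ge B$ if and only if it is solvable. For membership in $\exists\mathbb R$, express paths by (1) and the conditions $L_tL_t^\top=\Sigma_t$, $\xi_t=L_tu_t$, and $\|u_t\|^2\le r_t^2$.

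*(a)* A compact semialgebraic set $S$ is a finite union of sets defined by non-strict polynomial inequalities (Bochnak et al. 1998, Theorem 2.7.2). Squared slack variables therefore make $S$ a projection of a compact real algebraic set. Introduce variables for intermediate results, and write products as differences of squares. The defining equations are then linear or of the form $\alpha'=\alpha^2$, and the solution set is still compact.

As in Abrahamsen et al. (2018), we obtain squaring from inversion. Take $\rho$ larger than the absolute value of every coordinate on the solution set, and replace $\alpha'=\alpha^2$ by

$$(\rho-\alpha)g=1,\qquad(\rho+\alpha)h=1,\qquad(\rho^2-\alpha')(g+h)=2\rho,$$

with new variables $g,h$. The new solution set projects onto the old one. It is compact and so lies in a box.

Convert this system to a circle system and apply Lemma 4. The paths with $x^\top\xi=B$ generate a face of $\operatorname{conv}\mathcal U$ on which $s_0\le1$. Its subface $s_0=1$ is a face of $\operatorname{conv}\mathcal U$ that projects onto $\operatorname{conv}S$, which equals $S$ when $S$ is convex. ∎
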